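# SELECTION TRIPLES THE NUMBER OF UNPAIRED DEMONSTRATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The responses of a Markov kernel on $n$ linearly independent input laws determine its response on all their mixtures. We ask how many unpaired demonstrations are needed when the operator may also reweight the population. We first prove an exact criterion for uniform query identification, in which a family of quadrics replaces the linear span. We then show that the smallest design identifying every mixture has between $3n-6\log_2 n$ and $3n-3$ backgrounds, and we determine its size exactly for two infinite families of $n$. For mutually singular components and weak selection, no smaller design improves on the worst-case error of the $n$ pure demonstrations by more than a constant factor. Uniformly random mixtures have a sharp threshold at $3n$, above which prediction is stable with a constant independent of $n$. Identification with probability one requires exactly $4n-6$ random mixtures when $n\ge3$.

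## 1 INTRODUCTION

An operator that doubles one of two cell types leaves both pure populations unchanged after normalization. It changes every proper mixture of them. A query can therefore lie between two demonstrated inputs and still have an undetermined response. With three types, the placement of the demonstrations also matters. Five mixtures on a small circle determine every response, while five on a hyperbola need not.

Anonymous (2026) studies prediction from pairs of laws $(P_i,T(P_i))$ that share an unknown operator. For Markov kernels, that paper proves that a query is uniformly identified exactly when it belongs to the span of the $P_i$. It also observes that normalized reweighting, one of its experimental mechanisms, is not covered. We study the class generated by both operations:

$$T(P)(B)=\frac{\int w(x)\,\mathsf K(x,B)\,P(dx)}{\int w(x)\,P(dx)}. \tag{1}$$

The weight $w$ describes growth, survival, or detection, and the kernel $\mathsf K$ describes a change of state. Both are unknown. Samples from $T(P)$ do not report the denominator. What replaces the span in this class, and how many more demonstrations does selection require?

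We first characterize the identified queries on arbitrary measurable spaces. One consequence is that linearly independent demonstrations uniformly identify no new query.

We then consider mixtures of $n$ components. Selection adds only $n-1$ parameters, which suggests that about $2n$ demonstrations should suffice. The correct number is $3n-O(\log n)$. A topological obstruction gives the lower bound for every design, and a Fourier construction matches it up to the logarithmic term.

Finally, we show that random backgrounds attain the same leading constant and give stable predictions. A dimension count alone gives $4n-6$. The saving of nearly $n$ demonstrations comes from the positivity of $w$.

## 2 Task and Related Work

**Mechanisms and queries.** Write $P[f]=\int f\,dP$. A *weight* is a measurable function with $0<\inf w\le\sup w<\infty$. A *mechanism* is an operator (1) with a weight $w$ and a Markov kernel $\mathsf K$. The output space carries two distinct laws $\nu_0,\nu_1$. Inputs $P_1,\dots,P_K$ *identify* $P_q$ if any two mechanisms that agree on every $P_i$ also agree on $P_q$.

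**Mixture designs.** Fix $n\ge2$ linearly independent input laws $R_1,\dots,R_n$. For $p$ in the probability simplex $\Delta\subset\mathbb R^n$, let $P_p=\sum_jp_jR_j$. A design $p_1,\dots,p_K\in\Delta$ is *identifying* if its laws identify every $P_p$. Let $K^*(n)$ be the smallest size of such a design. Proposition 4.1 shows that it depends only on $n$.

By linear independence, every vector in $\mathbb R^n$ equals $(R_j[f])_j$ for some bounded measurable $f$. Thus $p\mapsto P_p[f]$ ranges over all affine functions on $\Delta$. We identify these functions with their coefficient vectors and write $a(p)=\langle a,p\rangle$.

Table 1: Demonstrations needed to identify all mixtures of $n\ge3$ components.

| Design | Markov kernels | Kernels with selection (this work) |
|---|---|---|
| Best possible | $n$ | $3n-O(\log n)$ |
| Uniform, probability tending to one | $n$ | $(3+o(1))n$ |
| Uniform, probability one | $n$ | $4n-6$ |

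**Relation to prior work.** The closest result is the span theorem of Anonymous (2026), whose device of mixing two fixed output laws we reuse. Li (2026) gives a related row-space criterion for finite kernels. Botvinick-Greenhouse & Yang (2026) recover diffeomorphisms from finitely many pushforwards. These operators conserve mass. McLaren et al. (2019) model sequencing bias by reweighting alone. We know of no earlier design bounds for unknown weights combined with an unrestricted kernel.

On a mixture family, (1) is a projective map. Its ambiguities are analogous to critical configurations in camera calibration (Buchanan, 1988), and positivity of the denominator corresponds to chirality (Hartley, 1998). Without positivity, our quadrics are those of conjugate phase retrieval, where $4n-6$ generic real measurements suffice (Evans & Lai, 2020). That result supplies the sufficiency of $4n-6$ in Theorem 5.3 and is the best earlier bound that we can transfer to this task.

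Our lower bound uses the link between symmetric bilinear maps and projective embeddings due to Hopf (1940), as Wang & Xu (2019) do for phase retrieval. Stability under random measurements has precedents in Balan & Wang (2015) and Li et al. (2016). Theorem 5.1 works with fewer measurements than the dimension of the relevant family of quadrics.

## 3 What Can Context Identify Under Selection?

**Theorem 3.1 (Uniform query identification).** *The inputs $P_1,\dots,P_K$ identify $P_q$ if and only if every function*

$$F(P)=P[w]\,P[f]+P[g]\,P[h] \tag{2}$$

*that vanishes at all $P_i$ also vanishes at $P_q$. Here $w$ ranges over weights and $f,g,h$ over bounded measurable functions.*

*Proof.* Take two mechanisms and a bounded measurable output function $\psi$. Put $a_j(x)=w_j(x)\int\psi(y)\,\mathsf K_j(x,dy)$. Then

$$P[w_1]P[w_2]\big(T_1(P)[\psi]-T_2(P)[\psi]\big)=P[w_2]P[a_1]-P[w_1]P[a_2]. \tag{3}$$

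The right side has the form (2), which proves sufficiency.

Conversely, given (2), set

$$w_1=w,\quad w_2=w+\beta g,\quad \pi_1=\frac12+\frac{\alpha h}{w_1},\quad \pi_2=\frac12+\frac{\alpha(h-\beta f)}{w_2}. \tag{4}$$

For small $\alpha,\beta>0$, the function $w_2$ is a weight and $0\le\pi_j\le1$. Use the kernels $\mathsf K_j(x,\cdot)=\pi_j(x)\nu_1+(1-\pi_j(x))\nu_0$. Substitution in (1) gives

$$T_1(P)-T_2(P)=\frac{\alpha\beta\,F(P)}{P[w_1]P[w_2]}\,(\nu_1-\nu_0). \tag{5}$$

These mechanisms agree exactly where $F$ vanishes. □

Restricting (2) to $g=0$ gives the span criterion. The product term is the contribution of selection.

**Corollary 3.2 (Independent backgrounds).** *Linearly independent inputs identify no query other than themselves.*

*Proof.* If $P_q$ is outside their span, choose $f$ with $P_i[f]=0$ and $P_q[f]=1$, and take $g=0$. Otherwise write $P_q=\sum_ia_iP_i$. The coefficients sum to one, so a new query has two nonzero coefficients, say $a_1,a_2$. Choose $f=0$, $P_i[g]=\mathbf 1\{i=1\}$, and $P_i[h]=\mathbf 1\{i=2\}$. Then $F(P_i)=0$ for all $i$, while $F(P_q)=a_1a_2$. □

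**Example 3.3 (Five mixtures of three states).** Let the input space have three states. Five points of the triangle $\Delta$, no three collinear, lie on a unique conic. *They are identifying if and only if this conic is an ellipse contained in $\Delta$.*

Indeed, its quadratic form can be written as $uf+gh$ exactly when its restriction to $\{u=0\}$ factors over the reals. This means that the projective line $u=0$ meets the real conic. The lines with coordinatewise positive $u$ cover precisely the complement of $\Delta$ in the projective plane. Hence the form is of type (2) exactly when the conic leaves $\Delta$.

## 4 Constructive Identification and Lower Bounds

Call a finite subset of $\mathbb R^m$ a *testing set* if no nonzero polynomial $f+gh$, with $f,g,h$ affine, vanishes on it. This is the condition obtained from (2) with a constant weight. Concentrating a design makes it sufficient for all weights.

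**Proposition 4.1 (Reduction to constant weights).** *Every identifying design is a testing set in the affine hull of $\Delta$. Conversely, a testing set in $\mathbb R^{n-1}$ becomes identifying after it is sufficiently shrunk and placed at the barycenter of $\Delta$. All sufficiently close designs are then identifying as well.*

*Proof sketch.* A positive affine function on $\Delta$ is nearly constant, in relative terms, on a small neighborhood of the barycenter. Compactness shows that the testing property survives this perturbation. Appendix A.1 gives the proof.

**Theorem 4.2 (Number of demonstrations).** *For every $n\ge2$,*

$$3n-6\log_2n\ \le\ K^*(n)\ \le\ \begin{cases}3n-3,&n\text{ even},\\3n-4,&n\text{ odd}.\end{cases} \tag{6}$$

*The upper bound is exact when $n=2^a+2$ or $n=2^a+3$ for an integer $a\ge1$.*

*Proof sketch.* On a testing set, affine functions occupy $n$ of the $K$ available dimensions. Multiplication modulo these functions is a symmetric bilinear map with no zero divisors. It embeds $\mathbb{RP}^{n-2}$ in a sphere in $\mathbb R^{K-n}$, which forces $K-n\ge2n-O(\log n)$. The construction uses Fourier frequencies in the middle third of a cyclic group, so that products and linear terms have disjoint spectra. Appendices A.2 and A.3 give both arguments.

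The next result measures the ambiguity left by a smaller design.

**Theorem 4.3 (Error floor below the threshold).** *Let the components be mutually singular, $0<\epsilon\le1/2$, and $K<K^*(n)$. For every design of size $K$, there are two mechanisms, with $w_1=1$ and $|w_2-1|\le\epsilon$, that agree on the design and satisfy*

$$T_1(P_p)-T_2(P_p)=t(\nu_1-\nu_0),\qquad |t|\ge\epsilon/500, \tag{7}$$

*at some $p\in\Delta$. In the other direction, if $|w-1|\le\epsilon$, then $\sum_jp_jT(R_j)$ is within total-variation distance $\epsilon$ of $T(P_p)$ for every $p$.*

*Proof sketch.* A second difference bounds the factors of $f+gh$ by its maximum on $\Delta$, independently of $n$. We can then take an absolute constant for $\alpha$ in (4). See Appendix A.4.

Choose $\nu_0,\nu_1$ mutually singular. Over mechanisms with $|w-1|\le\epsilon$, the best achievable worst-case total-variation error then lies between $\epsilon/1000$ and $\epsilon$ throughout $n\le K<K^*(n)$. At $K=K^*(n)$ it is zero.

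## 5 Random Backgrounds and Stability

The construction above uses closely spaced backgrounds. In high dimension, uniform sampling from the whole simplex is nearly as economical.

Let $k$ be an output kernel with $k(y,y)\le\kappa$ and a measurable feature map in a separable RKHS. For two mechanisms, define

$$D(p)=\mathrm{MMD}_k\big(T_1(P_p),T_2(P_p)\big),\qquad \overline D^{\,2}=\frac1K\sum_{i=1}^KD(p_i)^2.$$

**Theorem 5.1 (Sharp threshold and dimension-free stability).** *Fix $\gamma>3$ and draw $K=\lceil\gamma n\rceil$ independent uniform points of $\Delta$. There is a constant $C_\gamma$ such that the following holds with probability tending to one as $n\to\infty$. The design is identifying, and every pair of mechanisms satisfies*

$$\mathbb P_p\big\{D(p)>C_\gamma\,\eta^{-5/2}\,\overline D\big\}\le\eta\qquad(0<\eta<1), \tag{8}$$

*where $p$ is a fresh uniform query. If both weights satisfy $\sup w/\inf w\le\Lambda$, then also*

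$$\mathbb E_pD(p)^2\le C_\gamma\Lambda^4\,\overline D^{\,2}. \tag{9}$$

*For $\gamma<3$ and all large $n$, no design of size $\lceil\gamma n\rceil$ is identifying.*

*Proof sketch.* The forms $uf+gh$ have about $4n$ parameters. After normalization, however, $u$ belongs to a simplex, which has a Euclidean net of polynomial size at any fixed accuracy. Only $3n$ parameters contribute to the exponential size of a net. Forms close to a perfect square have weaker anticoncentration, but they also have smaller nets. We balance these effects at each scale of the second singular value. Appendix B gives the proof.

Equation (8) needs no bound on the strength of selection. Equation (9) gives a guarantee from finitely many response rows.

**Corollary 5.2 (Finite observations).** *Fix a design satisfying (9) and a mechanism $T$ with $\sup w/\inf w\le\Lambda$. Let $\widehat Q_i$ be the empirical law of $N$ independent rows from $T(P_{p_i})$. Suppose a measurable estimator $\widehat T$ minimizes*

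$$L(T')=\frac1K\sum_i\mathrm{MMD}_k^2\big(T'(P_{p_i}),\widehat Q_i\big)$$

*to within $\kappa/N$ among mechanisms with the same ratio bound. Its expected squared MMD at a uniform query is at most $6C_\gamma\Lambda^4\kappa/N$.*

*Proof.* For the pair $(\widehat T,T)$, we have $\overline D^{\,2}\le2L(\widehat T)+2L(T)\le4L(T)+2\kappa/N$. The variance of an empirical embedding gives $\mathbb EL(T)\le\kappa/N$. Apply (9). □

Removing the remaining failure probability costs about $n$ further demonstrations.

**Theorem 5.3 (Almost-sure identification).** *Let $n\ge3$. A design of $K$ independent uniform points is identifying with positive probability if and only if $K\ge K^*(n)$. It is identifying with probability one if and only if $K\ge4n-6$.*

*Proof sketch.* The first claim follows from Proposition 4.1, and a dimension count gives sufficiency in the second. For necessity, we place $4n-7$ points on a paraboloid that can follow every small perturbation of them. See Appendix A.5.

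## 6 Discussion and Limitations

Unobserved selection raises the number of demonstrations needed for a uniform guarantee from $n$ to about $3n$. The lower bound already holds when one mechanism is an ordinary kernel and its competitor has arbitrarily weak selection. The upper bounds allow selection of any strength.

Particular responses can be easier. If the laws $T(R_j)$ are linearly independent, the response at the barycenter reveals the relative component weights, so $n+1$ demonstrations suffice. The factor three arises because a kernel can merge components and conceal their selection.

We do not determine the logarithmic term in (6) for general $n$, or the width of the random threshold. The stability constant is not optimized. Corollary 5.2 assumes known mixture proportions and makes no claim about the cost of computing the estimator.

## A Complete Proofs for Exact Identification

Write $x\circ y=(xy^\top+yx^\top)/2$. These are exactly the symmetric matrices with at most one positive and at most one negative eigenvalue, so they form a closed cone. Let $\bar p$ be the barycenter of $\Delta$, and put $m=n-1$.

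### A.1 Reduction to constant weights

*Proof of Proposition 4.1.* A nonzero polynomial on the affine hull of $\Delta$ is nonzero somewhere on $\Delta$. Necessity therefore follows from Theorem 3.1 with $w=1$.

Let $x_1,\dots,x_K$ be a testing set. Let $\mathcal Z$ be the compact set of triples $(c,b,G)$ with $c\in\mathbb R$, $b\in\mathbb R^m$, $G=g\circ h$, and $c^2+\|b\|^2+\|G\|_F^2=1$. The continuous function

$$\sum_i\big|(1+\langle v,x_i\rangle)(c+\langle b,x_i\rangle)+x_i^\top Gx_i\big| \tag{10}$$

is positive on $\mathcal Z$ at $v=0$. By compactness, there is $\delta>0$ such that it remains positive whenever $\|v\|\le\delta$ and each $x_i$ moves by at most $\delta$.

Fix a linear isometry $A:\mathbb R^m\to\mathbf 1^\perp$ and use coordinates $p=\bar p+\rho Ax$. Choose $0<\rho\le\delta/n$ small enough that all these designs lie in the interior of $\Delta$.

A function (2) restricts to $uf+gh$, where $u$ has positive coefficients. Rescale $u$ and $f$ so that $u(\bar p)=1$. Then $\|u\|\le n$, and hence $u(p)=1+\langle v,x\rangle$ with $\|v\|\le\delta$. Subtract multiples of $u$ from $g$ and $h$ so that both vanish at $\bar p$, absorbing the change into $f$. The function now has the form appearing in (10). If it vanishes on the design, homogeneity forces $(c,b,G)=0$. Theorem 3.1 completes the proof. □

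### A.2 The Fourier design

*Proof of the upper bound in Theorem 4.2.* Put $L=3m-1$ and $\omega=e^{2\pi\mathrm i/L}$. We use the classical sum-free set

$$S=\{m,\dots,2m-1\}\subset\mathbb Z_L.$$

Since $S=-S$, the real functions on $\mathbb Z_L$ with Fourier support in $S$ form an $m$-dimensional space. Choose a basis $\phi_1,\dots,\phi_m$ and set $x_j=(\phi_1(j),\dots,\phi_m(j))$ for $j\in\mathbb Z_L$. If $m$ is odd, add the origin. The resulting number of points is the upper bound in (6).

Suppose $c+f+gh$ vanishes at these points. By absorbing constants, we may assume that $f,g,h$ are linear. There are complex polynomials $G,H$ of degree at most $m-1$ such that

$$g(x_j)=\omega^{mj}G(\omega^j),\qquad h(x_j)=\omega^{mj}H(\omega^j).$$

The product has frequencies among $2m,\dots,4m-2$. These are distinct modulo $L$ and form the complement of $S$. The zero frequency corresponds to $3m-1$. Comparing Fourier coefficients gives

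$$f=0,\qquad G(z)H(z)=-cz^{m-1}.$$

If $c=0$, then $G=0$ or $H=0$, so the original polynomial is zero.

If $c\ne0$, then $G$ is a nonzero monomial. The real function $j\mapsto g(x_j)$ thus has a single frequency $s\in S$, which must satisfy $2s=0$ modulo $L$. Hence $L$ is even and $m$ is odd. The origin then belongs to the design and forces $c=0$, a contradiction.

The points form a testing set, and Proposition 4.1 applies. □

### A.3 The topological obstruction

A bilinear map $B$ is *nonsingular* if $B(g,h)=0$ implies $g=0$ or $h=0$. We use two published results.

* If $t\ge1$ has $\mathrm{bin}(t)$ ones in its binary expansion, then $\mathbb{RP}^{2(t+\mathrm{bin}(t)-1)}$ does not immerse in $\mathbb R^{4t-2\,\mathrm{bin}(t)}$ (Davis, 1984).
* If $m=2^a+\delta$ with $a\ge1$ and $\delta\in\{1,2\}$, a nonsingular symmetric bilinear map $\mathbb R^m\times\mathbb R^m\to\mathbb R^N$ requires $N\ge2m-\delta$ (Wang & Xu, 2019, Theorem 2.1 and Section 5).

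*Proof of the lower bounds in Theorem 4.2.* Let $x_1,\dots,x_K$ be a testing set. Evaluation is injective on affine functions, so their value vectors form an $n$-dimensional space $V\subset\mathbb R^K$. For linear forms $g,h$, define

$$B(g,h)=\big(g(x_i)h(x_i)\big)_{i\le K}+V\ \in\ \mathbb R^K/V\cong\mathbb R^N,\qquad N=K-n.$$

If $g,h\ne0$ and $B(g,h)=0$, some nonzero polynomial $f+gh$ vanishes on the set. Thus $B$ is symmetric and nonsingular. The second cited result gives the exact cases.

For the general bound, put $r=n-2$ and consider Hopf's map

$$\mathbb{RP}^r\to S^{N-1},\qquad [g]\mapsto B(g,g)/\|B(g,g)\|.$$

It is injective, because $B(g,g)=\lambda^2B(h,h)$ implies $B(g-\lambda h,g+\lambda h)=0$. Its derivative in direction $h$ vanishes only if $B(g,h)=\lambda B(g,g)$ for some $\lambda$, which forces $h=\lambda g$. It is therefore a smooth embedding. For $r\ge2$ it misses a point, since $\mathbb{RP}^r$ is not a sphere. In that case $\mathbb{RP}^r$ embeds in $\mathbb R^{N-1}$.

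Set $\ell=\lfloor\log_2n\rfloor$ and $t=\lfloor r/2\rfloor-\ell+1$. If $t\le0$, then $n\le2\ell+1$, and $N\ge0\ge2n-6\ell$. If $t\ge1$, then $r\ge2$ and $t<2^\ell$. Hence $\mathrm{bin}(t)\le\ell$ and $2(t+\mathrm{bin}(t)-1)\le r$. Davis's theorem gives

$$N-1>4t-2\ell\ge2n-2-6\ell.$$

In both cases $K=n+N\ge3n-6\ell$. □

### A.4 The size of the ambiguity

*Proof of Theorem 4.3.* By Proposition 4.1, a design with $K<K^*(n)$ is not a testing set. Choose $F=f+gh$ vanishing on it, with $\|F\|_\infty=1$, where norms are taken over $\Delta$. We may assume $g(e_1)=h(e_1)=0$. Then

$$F(p)+F(e_1)-2F\big((p+e_1)/2\big)=\tfrac12\,g(p)h(p).$$

Consequently $\|gh\|_\infty\le8$ and $\|f\|_\infty\le9$.

Take a maximizer of $|g|$ and a maximizer of $|h|$. At one of these points, or at their midpoint, both $|g|$ and $|h|$ are at least one third of their maxima. Thus $\|g\|_\infty\|h\|_\infty\le72$. Rescale so that $\|g\|_\infty\le1$ and $\|h\|_\infty\le72$, taking $g=h=0$ if their product is zero.

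Mutual singularity provides a measurable partition with one cell carrying each $R_j$. Represent $f,g,h$ by functions constant on these cells, with the same bounds. In (4), take $w=1$, $\beta=\epsilon$, and $\alpha=1/320$. Then $|w_2-1|\le\epsilon$ and

$$|\pi_j-\tfrac12|\le\frac{2(72+9/2)}{320}<\frac12.$$

At a point where $|F|=1$, equation (5) gives $|t|\ge\epsilon/480$.

For the upper bound, put $u_j=R_j[w]\in[1-\epsilon,1+\epsilon]$. Then $T(P_p)=\sum_jp_ju_jT(R_j)/u(p)$. Its total-variation distance from $\sum_jp_jT(R_j)$ is at most

$$\frac{\sum_jp_j|u_j-u(p)|}{2u(p)}\le\frac{\epsilon}{2(1-\epsilon)}\le\epsilon,$$

because the standard deviation of $u_j$ under $p$ is at most $\epsilon$. □

### A.5 The almost-sure threshold

*Proof of Theorem 5.3.* Proposition 4.1 gives a nonempty open set of identifying designs of size $K^*(n)$. Adding points preserves identification, which proves the first claim.

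Every form $uf+gh$ has rank at most four. For $n\ge3$, the unit-norm quadratic forms on $\mathbb R^n$ of rank at most four form a semialgebraic set of dimension $4n-7$. Each vanishes on a subset of $\Delta$ of dimension at most $n-2$. The failing designs therefore lie in a semialgebraic set of dimension at most $4n-7+K(n-2)$. For $K\ge4n-6$, this is less than $K(n-1)$, so the set is null.

For necessity it suffices to treat $K=4n-7$. Use affine coordinates $x_1,\dots,x_m$ centered at $\bar p$. Consider the map $\Psi(u,f,g,h)=uf+gh$ on quadruples of affine functions. Take the base point $(1,x_1,x_2,x_3)$, replacing $x_3$ by $x_2$ when $n=3$, and call its image $F_0$.

The image $\mathcal V$ of the derivative of $\Psi$ at this point is spanned by all monomials of degree at most two, except $x_ix_j$ with $i,j\ge4$. Thus

$$\dim\mathcal V=\binom{n+1}2-\binom{n-3}2=4n-6.$$

The zero set of $F_0$ is a graph over $x_2,\dots,x_m$. Division in $x_1$ shows that a polynomial of degree at most two vanishing on this graph near the origin is a constant multiple of $F_0$. Hence we can choose $4n-7$ points of the graph, interior to $\Delta$, whose evaluations are linearly independent on $\mathcal V$.

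By the implicit function theorem, every nearby design lies in the zero set of $\Psi(u,f,g,h)$ for some quadruple near the base point. This polynomial is nonzero. Choose bounded $\varphi_j$ with $R_i[\varphi_j]=\mathbf 1\{i=j\}$. Since $u$ is near $1$, the function $w=1+\sum_j(u_j-1)\varphi_j$ is a weight representing $u$. Theorem 3.1 shows that an open set of designs fails. □

## B Complete Proof of the Random Threshold

Let $Z\in\mathbb R^n$ have independent standard exponential coordinates, and put $S=\sum_jZ_j$. Then $p=Z/S$ is uniform on $\Delta$ and independent of $S$. Set $d=n+1$ and $X=(1,Z-\mathbf 1)\in\mathbb R^d$. Generate the design from independent copies $Z_1,\dots,Z_K$, with corresponding vectors $X_i$. Write $\mathbb E_K$ for the average over these copies.

For $a\in\mathbb R^n$, put $\tilde a=(\sum_ja_j,a)$, so that $a(Z)=\langle\tilde a,X\rangle$. For $u\in\Delta$, let $\Pi_u$ be the orthogonal projection onto $\tilde u^\perp$. Let $\mathcal M_u$ consist of the symmetric $d\times d$ matrices $M$ for which $\Pi_uM\Pi_u$ has at most one positive and at most one negative eigenvalue. Then

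$$u(Z)f(Z)+g(Z)h(Z)=X^\top MX,\qquad M=\tilde u\circ\tilde f+\tilde g\circ\tilde h\in\mathcal M_u. \tag{11}$$

For every $M\in\mathcal M_u$, the matrix $M-\Pi_uM\Pi_u$ belongs to the $d$-dimensional space $\{\tilde u\circ z:z\in\mathbb R^d\}$. In particular, $M$ has rank at most four. Denote its second largest singular value by $s(M)$.

### B.1 Covering forms near a square

**Lemma B.1 (Covering).** *There is an absolute constant $C_0$ with the following property. For $u\in\Delta$ and $0<\tau\le\sigma\le1$, every subset of*

$$\{M\in\mathcal M_u:\|M\|_F=1,\ s(M)\le\sigma\}$$

*contains a Frobenius $\tau$-net of itself with at most $(C_0\sigma^2/\tau^3)^d$ elements.*

*Proof.* We use the volumetric bound $(1+2r/t)^d$ for a $t$-net of a Euclidean ball of radius $r$.

First, for $a_0\in\mathbb R^d$ and $0<t\le r$, we claim that

$$\{aa^\top:\|aa^\top-a_0a_0^\top\|_F\le r\}\ \text{ is covered by }(37r/t)^d\text{ balls of radius }t. \tag{12}$$

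Choose the sign of $a$ so that $\|a-a_0\|\le\|a+a_0\|$. Then also $\|a_0\|\le\|a+a_0\|$. Since

$$\|aa^\top-a_0a_0^\top\|_F=\|(a-a_0)\circ(a+a_0)\|_F\ge\|a-a_0\|\,\|a+a_0\|/\sqrt2,$$

both $\|a-a_0\|\|a_0\|$ and $\|a-a_0\|^2$ are at most $\sqrt2\,r$. With $H=\|a_0\|+\sqrt r$, this gives $\|a-a_0\|\le3r/H$. On that ball, $\|a\|\le3H$, so $a\mapsto aa^\top$ is $6H$-Lipschitz. The volumetric bound proves (12).

Each matrix in the lemma is within $\sqrt3\,\sigma$ of some $\pm zz^\top$ with $\|z\|\le1$. A $\sigma$-net for $z$ therefore divides the set into at most $2(3/\sigma)^d$ pieces of diameter at most $8\sigma$. On each piece, write

$$M=(M-\Pi_uM\Pi_u)+(\Pi_uM\Pi_u)_+-(\Pi_uM\Pi_u)_-.$$

All three terms are $1$-Lipschitz in $M$, since taking the positive part is the Frobenius projection onto a closed convex cone. The first term lies in a $d$-dimensional linear space. The other two have the form $aa^\top$.

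Cover each of the three images by balls of radius $\tau/6$, using (12) for the last two. This divides the piece into at most $(1776\sigma/\tau)^{3d}$ cells of diameter at most $\tau$. Choose one point from each nonempty cell. The total is at most $2(3/\sigma)^d(1776\sigma/\tau)^{3d}$, as required. □

### B.2 Anticoncentration

**Lemma B.2 (Small values).** *Let $M$ be symmetric, with rank at most four and $\|M\|_F=1$. For $t>0$ and $0<\theta<1$,*

$$\mathbb P\{|X^\top MX|\le t\}\le\min\Big\{C\sqrt t,\ C_\theta\big(t/\sqrt{s(M)}\big)^\theta\Big\}. \tag{13}$$

*The constants do not depend on $n$ or $M$. The second bound is omitted when $s(M)=0$.*

*Proof.* Choose a subspace $W$, of dimension between two and five, that contains the first coordinate vector and the range of $M$. The projection of $X$ onto $W$ is $(1,\zeta)$. Here $\zeta$ is an orthogonal projection of $Z-\mathbf 1$, so it is log-concave with mean zero and identity covariance. In each fixed dimension, all such densities are bounded by a common function $Ae^{-a\|z\|}$ with $a>0$ (Kim & Samworth, 2016).

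Let $U$ be independent and uniform on $[1,2]$, and set $Y=U(1,\zeta)$. Its density at $(r,y)$ is at most $Ae^{-a\|y\|/2}\mathbf 1\{1\le r\le2\}$. In any orthonormal basis of $W$, this is bounded by an absolute constant times a product of Laplace densities of a fixed scale. Use an eigenbasis of $M$ on $W$. Since $Y^\top MY=U^2X^\top MX$, we obtain

$$\mathbb P\{|X^\top MX|\le t\}\le C\,\mathbb P\Big\{\Big|\sum_j\lambda_jL_j^2\Big|\le4t\Big\}.$$

Here the $L_j$ are independent Laplace variables, $|\lambda_1|\ge1/2$, and $|\lambda_2|=s(M)$.

The density of $L_j^2$ is a constant times $x^{-1/2}e^{-b\sqrt x}$ on $x>0$. Conditioning on all variables except $L_1$ gives the first bound.

For the second, put $r=2/(2-\theta)<2$. The density of $\lambda L_j^2$ has $L^r$ norm $c_\theta|\lambda|^{-\theta/2}$. By Young's inequality, the density of $\lambda_1L_1^2+\lambda_2L_2^2$ has $L^{1/(1-\theta)}$ norm at most $c_\theta^2|\lambda_1\lambda_2|^{-\theta/2}$. Condition on the other variables and apply Hölder's inequality on an interval of length $8t$. □

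### B.3 A uniform lower bound

**Proposition B.3 (Empirical norm).** *Fix $\gamma>3$ and let $K=\lceil\gamma n\rceil$. There is $\tau=\tau(\gamma)>0$ such that, with probability tending to one,*

$$\mathbb E_K|X^\top MX|\ge\tau\|M\|_F\qquad\text{for all }u\in\Delta,\ M\in\mathcal M_u. \tag{14}$$

*Proof.* Fix $\theta\in(0,1)$ with $\theta^2\gamma>3$. Let $\tau=2^{-J}$, where the integer $J$ will depend only on $\gamma$.

*Nets.* We apply Maurey's sampling argument. The average of $\tau^{-2}$ independent vertices drawn with probabilities $u$ has expected squared distance at most $\tau^2$ from $u$. Hence $\Delta$ has a Euclidean $\tau$-net $\mathcal U\subset\Delta$ of size at most $n^{1/\tau^2}$.

For each $u\in\mathcal U$, divide the unit-norm matrices of $\mathcal M_u$ into $J+1$ levels. The level $\sigma=\tau$ consists of those with $s(M)\le\tau$. For $\sigma=2\tau,4\tau,\dots,1$, the level consists of those with $\sigma/2<s(M)\le\sigma$. Take the net of Lemma B.1 in each level.

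*Net points.* Put $t=37\tau/(1-\theta)$. A net point at level $\sigma$ satisfies

$$\mathbb P\{|X^\top MX|\le t\}\le B\,(\tau/\sqrt\sigma)^\theta,$$

where $B\ge1$ depends only on $\theta$. This follows from the first bound in (13) when $\sigma=\tau$, and from the second otherwise.

If $\mathbb E_K|X^\top MX|<37\tau$, at least $\theta K$ of its terms are at most $t$. Independence and a union bound over index sets bound this probability by $(2B)^K(\tau/\sqrt\sigma)^{\theta^2K}$. We also have $\sigma^2/\tau^3\le(\sqrt\sigma/\tau)^3$ and $\tau/\sqrt\sigma\le\sqrt\tau$. Once $\theta^2K>3d$, the probability that some point of this level's net fails is therefore at most

$$C_0^d\,(2B)^K\,\tau^{(\theta^2K-3d)/2}.$$

The $n$th root of this expression tends to $C_0(2B)^\gamma\tau^{(\theta^2\gamma-3)/2}$. Choose $J$ to make the limit smaller than $1/2$. There are at most $(J+1)n^{1/\tau^2}$ nets. Thus, with probability tending to one, every net point satisfies $\mathbb E_K|X^\top MX|\ge37\tau$.

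*Extension.* Let $\Xi$ be the matrix with rows $Z_i-\mathbf 1$. Its entries are iid with mean zero, unit variance, and finite fourth moment. Hence $\|\Xi\|_2^2/K\to(1+\gamma^{-1/2})^2<3$ in probability (Yin et al., 1988). With probability tending to one,

$$\|\mathbb E_KXX^\top\|_2\le1+\|\Xi\|_2^2/K\le4.$$

On this event, spectral decomposition shows that every symmetric $G$ of rank at most eight satisfies

$$\mathbb E_K|X^\top GX|\le4\sqrt8\,\|G\|_F\le12\|G\|_F. \tag{15}$$

Now take any $u\in\Delta$ and any unit-norm $M\in\mathcal M_u$. Choose $u'\in\mathcal U$ within $\tau$ of $u$. Both $\tilde u$ and $\tilde u'$ have norm at least one, so their unit directions are within $\tau$. The plane rotation $O$ carrying the first direction to the second has $\|O-I\|_2\le\tau$.

The matrix $OMO^\top$ has unit norm, belongs to $\mathcal M_{u'}$, and is within $2\tau$ of $M$. Thus $M$ is within $3\tau$ of a net point. Their difference has rank at most eight, so (15) gives $\mathbb E_K|X^\top MX|\ge37\tau-36\tau=\tau$. Homogeneity proves (14). □

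### B.4 From quadratic forms to responses

*Proof of Theorem 5.1.* The assertion for $\gamma<3$ follows from (6). Assume $\gamma>3$.

A centered standard exponential has fourth moment nine. For every unit vector $z=(z_0,z')$, it follows that

$$\|\langle z,X\rangle\|_{L^4}\le|z_0|+\sqrt3\,\|z'\|\le2.$$

Hence $\|X^\top MX\|_{L^2}\le8\|M\|_F$ whenever $M$ has rank at most four. On the event (14), every form $F$ in (11) therefore satisfies

$$\mathbb EF(Z)^2\le64\tau^{-2}\big(\mathbb E_K|F(Z)|\big)^2. \tag{16}$$

Each coordinate of $Z$ has fourth moment $24$. Its empirical fourth moment exceeds $25$ with probability $O(K^{-2})$, by Markov's inequality for the fourth power of the deviation. A union bound lets us assume that all $n$ empirical fourth moments are at most $25$. Convexity then gives

$$\mathbb E_K\big[u(Z)^2v(Z)^2\big]\le\tfrac12\,\mathbb E_K\big[u(Z)^4+v(Z)^4\big]\le25\qquad(u,v\in\Delta). \tag{17}$$

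Take two mechanisms. Multiplying a weight by a positive constant does not change its mechanism, so we may assume that $u=(R_j[w_1])_j$ and $v=(R_j[w_2])_j$ belong to $\Delta$. For bounded measurable $\psi$, put

$$\delta_\psi(p)=T_1(P_p)[\psi]-T_2(P_p)[\psi].$$

By (3) and homogeneity, $u(Z)v(Z)\delta_\psi(Z/S)$ is a form of type (11). Equations (16) and (17), with Cauchy–Schwarz, give

$$\mathbb E\big[u(Z)^2v(Z)^2\delta_\psi(p)^2\big]\le C_1\,\mathbb E_K\delta_\psi(p)^2,\qquad C_1=1600\,\tau^{-2}. \tag{18}$$

If the mechanisms agree on the design, this quadratic form vanishes almost surely, and hence identically, for every $\psi$. The design is therefore identifying.

The elements of an orthonormal basis of the RKHS are bounded and measurable. Summing (18) over them yields

$$\mathbb E\big[u(Z)^2v(Z)^2D(p)^2\big]\le C_1\overline D^{\,2}. \tag{19}$$

Under the ratio bound, both $u(Z)$ and $v(Z)$ are at least $S/(\Lambda n)$. Since $S$ is independent of $p$ and $\mathbb ES^4\ge n^4$, equation (19) proves (9).

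For arbitrary weights and $s>0$,

$$\mathbb P\{u(Z)\le s\}\le e\,\mathbb Ee^{-u(Z)/s}=e\prod_j(1+u_j/s)^{-1}\le es.$$

Take $s=\eta/(4e)$. Outside an event of probability at most $\eta/2$, both $u(Z)$ and $v(Z)$ exceed $s$. By (19) and Markov's inequality, outside another event of probability at most $\eta/2$,

$$u(Z)^2v(Z)^2D(p)^2\le2C_1\overline D^{\,2}/\eta.$$

With probability at least $1-\eta$, we conclude that $D(p)\le16e^2\sqrt{2C_1}\,\eta^{-5/2}\,\overline D$. This proves (8). □
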